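\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Spectral convergence of random regular graphs of subpolynomial degree: short circles, nearby edges, and one double count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we reprove by one double count a theorem of Gong, Li and Liu: if $q_n\to\infty$ and $q_n=n^{o(1)}$, then almost surely the normalized spectral measure of a uniformly random simple $(q_n+1)$-regular graph on $n$ vertices tends to the semicircle distribution in $p$-Wasserstein distance for every $p\in[1,\infty)$. The count rests on the observation that switching an edge of a short circle with a distant edge produces two nearby edges. It replaces the estimates of McKay, Wormald and Wysocka used in earlier proofs, and only textbook probability is quoted. The argument also covers unitary colors on these graphs, and gives almost sure convergence to the Kesten-McKay distribution for random lifts of a fixed finite regular graph of degree at least two.
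\end{abstract}

\section{Introduction}

A large random regular graph of small degree looks like a tree around most of its vertices. For fixed degree, Bollob\'as \cite{Bollobas} and Wormald \cite{Wormald81} found the limiting distribution of its numbers of short circles (cycles), and McKay \cite{McKay} showed that the scarcity of such circles determines the limiting spectrum. The object of study is the \emph{normalized spectral measure}
\begin{equation}\label{eq:mu}
\mu(G):=\frac1{|V|}\sum_{k=1}^{|V|}\delta_{q^{-1/2}\lambda_k(A)}
\end{equation}
of a $(q+1)$-regular graph $G=(V,E)$, where the $\lambda_k(A)$ are the eigenvalues of its adjacency matrix $A$.

Let $G_n$ be a uniformly random simple $(q_n+1)$-regular graph on $n$ vertices, with $q_n\to\infty$ and $q_n=n^{o(1)}$. Weak convergence of $\mu(G_n)$ to the semicircle distribution is due to Dumitriu and Pal \cite{DP}; for larger degrees see Tran, Vu and Wang \cite{TVW}. Gong, Li and Liu \cite[Theorem 4.1]{GLL} proved that the convergence holds almost surely in the Wasserstein distance $W_p$ for every $p\in[1,\infty)$, and noted that $q_n=n^{o(1)}$ is necessary for this.

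Their proof has a deterministic part and a probabilistic part. The first passes from moments to circles through Chebyshev polynomials and non-backtracking walks. It can be replaced by the direct comparison with the regular tree used in \cite{McKay,DP}, and we make this replacement. Indeed, the proof of \cite[Theorem 1]{DP} already gives almost sure convergence of each moment, and it is the shortest earlier route to the theorem that we know. The difficulty lies in the second part, which must show that short circles are rare with a summable probability of failure. Here both \cite{DP} and \cite{GLL} quote moment estimates for circle counts from McKay, Wormald and Wysocka \cite{MWW}. The usual way to obtain even an upper bound of this kind has three steps: estimate the conditional probability of an edge by switchings, deduce the probability of containing a given subgraph, and sum over pairs of circles according to their overlap.

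We replace these steps by one count, based on the following observation:
\begin{center}
\emph{switching an edge of a short circle with a distant edge\\ produces two nearby edges.}
\end{center}
Pairs of nearby edges are rare in \emph{every} regular graph of small degree, and a switching can be undone. Hence edges on short circles are rare in \emph{most} such graphs. The count involves no conditioning, no subgraph probabilities and no second moment, and it needs no relation between the degree, the size of the circles and $n$.

Switchings are a classical tool, developed by McKay and Wormald; see \cite[Section 2.4]{Wormald99}. Exchanges with distant edges were used to control short circles by Erd\H{o}s and Sachs \cite{ES}. The closest arguments to ours are those of \cite{MWW} and Johnson \cite{Johnson}, which switch away a whole circle and check that no other short circle is created or destroyed. They yield Poisson approximations, which our cruder count does not. Our recursion for tail probabilities has the form found by Arratia and Baxendale \cite[Lemma 2.1]{AB} for bounded size bias couplings. Size bias couplings were combined with switchings by Cook, Goldstein and Johnson \cite{CGJ} to bound the second eigenvalue.

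In Section \ref{sec:prelim}, we recall the standard deterministic facts. In Section \ref{sec:switch}, we carry out the count (Lemma \ref{lem:switch}) and adapt it to random lifts. In Section \ref{sec:main}, we deduce the theorem of Gong, Li and Liu (Theorem \ref{thm:main}) and its unitary-colored version. Subsections \ref{sub:lifts} and \ref{sub:colors} are not needed for Theorem \ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Short edges and nearby edges}

Throughout, $q\ge1$ is an integer and $d:=q+1$. Each edge of a graph gives two distinct directed edges $e$ and $\overline e$, and a graph is $d$-regular if each vertex is the origin of $d$ directed edges. As in \cite{GLL}, a finite connected $2$-regular subgraph is called a \emph{circle}; its size is its number of edges. Loops and multiple edges are allowed in this section, but will occur only for lifts.

\begin{definition}
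Fix an integer $r\ge1$ and a finite $d$-regular graph $G$. A directed edge is \emph{short} if its underlying edge lies on a circle of size at most $r$. We write $S_r(G)$ for the number of short directed edges. Two directed edges are \emph{near} each other if an endpoint of one is within distance $r$ of an endpoint of the other.
\end{definition}

Directed edges on a common circle of size at most $r$ are near each other. A ball of radius $r$ has at most $1+d+\dots+d^r\le 2d^r$ vertices, and each vertex is an endpoint of at most $2d$ directed edges. So the number of directed edges near a given one is at most
\begin{equation}\label{eq:D}
D:=8d^{r+1}.
\end{equation}

\subsection{Moments of normalized spectral measures}

Let $t_r(q)$ be the number of closed walks of length $r$ from a root $o$ of the $(q+1)$-regular tree $\mathbb T_q$. The \emph{Kesten-McKay distribution} $\mu_q$ is the spectral measure of the bounded operator $q^{-1/2}A(\mathbb T_q)$ at $o$. It has bounded support and moments $q^{-r/2}t_r(q)$. The \emph{semicircle distribution} $\mu_\infty$ has density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. The following well-known fact is proved in Appendix \ref{app:tree}.

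\begin{lemma}\label{lem:tree}
For each $r\ge1$, we have $q^{-r/2}t_r(q)\to\int_{\mathbb R}x^r\,d\mu_\infty$ as $q\to\infty$.
\end{lemma}

The next lemma is the comparison with the tree from \cite{McKay,DP}, written in terms of short edges.

\begin{lemma}\label{lem:walks}
For a finite $(q+1)$-regular graph $G=(V,E)$ and $r\ge1$,
\begin{equation}\label{eq:walks}
\left|\int_{\mathbb R}x^r\,d\mu(G)-q^{-r/2}t_r(q)\right|\le rd^{r-1}\frac{S_r(G)}{|V|}.
\end{equation}
\end{lemma}

\begin{proof}
The integral equals $q^{-r/2}\mathrm{Tr}(A^r)/|V|$, and $\mathrm{Tr}(A^r)$ counts closed walks of length $r$. Call a walk \emph{contractible} if repeated deletion of consecutive steps $e\overline e$ makes it trivial. In a tree, these are exactly the closed walks. Lifting to the universal cover $\mathbb T_q$ therefore shows that exactly $t_r(q)$ contractible walks of length $r$ start at each vertex of $G$.

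The edges of any other closed walk of length $r$ do not form a tree, so one of its steps is short. Such a walk is determined by the position of this step, the step itself, and the other $r-1$ steps in cyclic order. Hence there are at most $rS_r(G)d^{r-1}$ of them.
\end{proof}

\subsection{Convergence in Wasserstein distance}

For $p\in[1,\infty)$ and probability measures $\nu,\nu'$ on $\mathbb R$ with finite $p$-th moments, $W_p(\nu,\nu')$ is the infimum of $(\mathbb E|Y-Y'|^p)^{1/p}$ over all pairs of random variables $Y,Y'$ with laws $\nu,\nu'$. We use the moment method in the following standard form; see Appendix \ref{app:moments}.

\begin{lemma}\label{lem:moments}
Let $\nu,\nu_1,\nu_2,\dots$ be probability measures on $\mathbb R$, each of bounded support. If every moment of $\nu_n$ tends to that of $\nu$, then $W_p(\nu_n,\nu)\to0$ for all $p\in[1,\infty)$.
\end{lemma}

\section{Short circles in random regular graphs and random lifts}\label{sec:switch}

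\subsection{A double count}

Let $G(n,d)$ be the set of simple $d$-regular graphs on $\{1,\dots,n\}$. We consider only values of $n$ for which this set is nonempty.

\begin{lemma}\label{lem:switch}
Let $d\ge2$, $r\ge1$ and $D=8d^{r+1}$. If $G$ is uniformly distributed on $G(n,d)$, then for every integer $m\ge1$,
$$\mathbf P\big(S_r(G)\ge 2Dm\big)\le\frac1{m!}.$$
\end{lemma}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,vx/.style={circle,draw,inner sep=0pt,minimum size=6mm}]
\node[vx] (u) at (0,1.8) {$u$};
\node[vx] (v) at (0,0) {$v$};
\node[vx] (x) at (2,1.8) {$x$};
\node[vx] (y) at (2,0) {$y$};
\draw[->,thick,red] (u) -- node[right] {$e$} (v);
\draw[->,thick,red] (x) -- node[right] {$f$} (y);
\draw[dashed] (u) to[out=180,in=180,looseness=1.4] (v);
\draw[->] (3.1,0.9) -- (4.2,0.9);
\node[vx] (u2) at (6,1.8) {$u$};
\node[vx] (v2) at (6,0) {$v$};
\node[vx] (x2) at (8,1.8) {$x$};
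\node[vx] (y2) at (8,0) {$y$};
\draw[->,thick,red] (u2) -- node[pos=0.2,below] {$e'$} (y2);
\draw[->,thick,red] (x2) -- node[pos=0.15,below] {$f'$} (v2);
\draw[dashed] (u2) to[out=180,in=180,looseness=1.4] (v2);
\end{tikzpicture}
\caption{The rest of the circle through $e$ (dashed) keeps $e'$ near $f'$.}
\label{fig:switch}
\end{figure}

\begin{proof}
Put $\mathcal F_m:=\{G\in G(n,d):S_r(G)\ge2Dm\}$. Since $\mathcal F_0=G(n,d)$, it suffices to show that $m|\mathcal F_m|\le|\mathcal F_{m-1}|$. Among the triples formed by a graph and two of its directed edges, consider
\begin{align*}
\mathcal T&:=\{(G,e,f):\ G\in\mathcal F_m,\ e\text{ is short in }G\},\\
\mathcal N&:=\{(G,e,f):\ G\in\mathcal F_{m-1},\ e\text{ is near }f\text{ in }G\}.
\end{align*}
Each graph has $nd$ directed edges, so by \eqref{eq:D},
\begin{equation}\label{eq:count}
|\mathcal T|\ge 2Dm\cdot nd\,|\mathcal F_m|,\qquad |\mathcal N|\le D\cdot nd\,|\mathcal F_{m-1}|.
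\end{equation}
Thus we only need $|\mathcal T|\le2|\mathcal N|$, which we prove by injecting $\mathcal T\setminus\mathcal N$ into $\mathcal N$.

Let $(G,e,f)\in\mathcal T\setminus\mathcal N$, with $e=(u,v)$ and $f=(x,y)$. As $\mathcal F_m\subseteq\mathcal F_{m-1}$, the edge $f$ is not near $e$. In particular, $u,v,x,y$ are distinct, and $uy$, $xv$ are not edges of $G$. Replacing the edges $uv$, $xy$ by $uy$, $xv$ therefore gives a graph $G'\in G(n,d)$; see Figure \ref{fig:switch}. Set $e'=(u,y)$ and $f'=(x,v)$. The map $(G,e,f)\mapsto(G',e',f')$ is injective, because exchanging the two termini again undoes it. Its image lies in $\mathcal N$ for the following reasons.
\begin{itemize}
\item[(i)] Take a circle of size at most $r$ through $e$. It avoids $f$, which is not near $e$. The rest of this circle still joins $u$ to $v$ in $G'$, so $e'$ is near $f'$.
\item[(ii)] A short directed edge of $G$ that is near neither $e$ nor $f$ stays short in $G'$, since its circle is untouched. So $S_r(G')\ge S_r(G)-2D$, and $G'\in\mathcal F_{m-1}$.\qedhere
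\end{itemize}
\end{proof}

\subsection{Random lifts}\label{sub:lifts}

Let $H$ be a finite $(q+1)$-regular graph, possibly with loops and multiple edges. Assign to each directed edge $a$ of $H$ a permutation $\tau_a$ of $\{1,\dots,n\}$, with $\tau_{\overline a}=\tau_a^{-1}$. The \emph{$n$-lift} $H^\tau$ has vertex set $V(H)\times\{1,\dots,n\}$. For each $a$ from $u$ to $v$ and each $i$, it has a directed edge $(a,i)$ from $(u,i)$ to $(v,\tau_a(i))$, whose inverse is $(\overline a,\tau_a(i))$. A \emph{random $n$-lift} is obtained by choosing $\tau$ uniformly.

In \cite[Theorem 3.3]{GLL}, weak convergence in probability for this model is deduced from a theorem of Nica on random permutations. The count above gives almost sure convergence directly.

\begin{theorem}\label{thm:lifts}
Fix a finite $(q+1)$-regular graph $H$ with $q\ge1$, and let $G_n$, $n\ge1$, be random $n$-lifts of $H$ on a common probability space. Then almost surely $W_p(\mu(G_n),\mu_q)\to0$ for all $p\in[1,\infty)$.
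\end{theorem}

\begin{proof}
Fix $r$, and let $h$ be the number of directed edges of $H$. Put $\mathcal F_m:=\{\tau:S_r(H^\tau)\ge2Dm\}$. Define $\mathcal T$ and $\mathcal N$ as before, using only triples $(\tau,e,f)$ in which $e=(a,i)$ and $f=(a,j)$ lie over the same $a$. There are $hn$ directed edges $e$, each with $n$ partners $f$, so \eqref{eq:count} becomes
$$|\mathcal T|\ge2Dm\cdot n\,|\mathcal F_m|,\qquad|\mathcal N|\le D\cdot hn\,|\mathcal F_{m-1}|.$$
Exchanging the termini of $e$ and $f$ amounts to exchanging the values $\tau_a(i)$ and $\tau_a(j)$ and updating $\tau_{\overline a}$. This is an involution on triples, and by (i) and (ii) it maps $\mathcal T\setminus\mathcal N$ into $\mathcal N$. (If $e$ is a loop, the path in (i) is trivial.) Hence $m|\mathcal F_m|\le h|\mathcal F_{m-1}|$, and
$$\mathbf P\big(S_r(G_n)\ge2Dm\big)\le h^m/m!.$$
For $m=\lceil\sqrt n\,\rceil$ this is summable in $n$. By the Borel-Cantelli lemma, almost surely $S_r(G_n)/n\to0$ for every $r$. Now apply Lemmas \ref{lem:walks} and \ref{lem:moments}.
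\end{proof}

\section{Higher order convergence}\label{sec:main}

\subsection{Convergence to the semicircle distribution}

We now prove \cite[Theorem 4.1]{GLL}. The graphs below are defined on a common probability space, and need not be independent.

\begin{theorem}\label{thm:main}
Let $G_n$ be uniformly distributed on $G(n,q_n+1)$, where $q_n\to\infty$ and $q_n=n^{o(1)}$. Then almost surely
$$W_p(\mu(G_n),\mu_\infty)\to0\quad\text{for all }p\in[1,\infty).$$
\end{theorem}

\begin{proof}
Fix $r\ge1$, and put $d_n=q_n+1$ and $m_n=\lceil\sqrt n\,\rceil$. We have $\sum_n1/m_n!\le\sum_m2m/m!<\infty$. By Lemma \ref{lem:switch} and the Borel-Cantelli lemma, almost surely
\begin{equation}\label{eq:as}
S_r(G_n)<16d_n^{r+1}m_n\quad\text{for all large }n.
\end{equation}
For these $n$, Lemma \ref{lem:walks} gives
$$\left|\int_{\mathbb R}x^r\,d\mu(G_n)-q_n^{-r/2}t_r(q_n)\right|\le\frac{16r\,d_n^{2r}m_n}{n}=n^{-1/2+o(1)}.$$
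By Lemma \ref{lem:tree}, the $r$-th moment of $\mu(G_n)$ tends to that of $\mu_\infty$. Almost surely this holds for all $r$ at once, and Lemma \ref{lem:moments} finishes the proof.
\end{proof}

\begin{remark}
If $q_n=q$ is constant, the same proof without Lemma \ref{lem:tree} gives almost sure convergence to $\mu_q$, recovering McKay's law \cite{McKay} for random regular graphs.
\end{remark}

\subsection{Unitary colors}\label{sub:colors}

A \emph{unitary color} on $G$ assigns to each directed edge $e$ a matrix $\sigma_e\in U(N)$, with $\sigma_{\overline e}=\sigma_e^{-1}$. Let $A^\sigma$ be the Hermitian block matrix whose $(u,v)$ block is the sum of $\sigma_e$ over the directed edges from $u$ to $v$. Define $\mu(G,\sigma)$ as in \eqref{eq:mu}, by averaging over the $N|V|$ eigenvalues of $A^\sigma$. The colored extension in \cite{GLL} of Theorem \ref{thm:main} also follows.

\begin{corollary}
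Under the assumptions of Theorem \ref{thm:main}, the following holds almost surely. For every choice of unitary colors $\sigma_n$ on $G_n$, of any dimensions $N_n$, and every $p\in[1,\infty)$, we have $W_p(\mu(G_n,\sigma_n),\mu_\infty)\to0$.
\end{corollary}

\begin{proof}
A closed walk $e_1\cdots e_r$ contributes $N^{-1}\mathrm{Tr}(\sigma_{e_1}\cdots\sigma_{e_r})$ to $N^{-1}\mathrm{Tr}((A^\sigma)^r)$. This number has modulus at most $1$, and equals $1$ if the walk is contractible. So the proof of Lemma \ref{lem:walks} gives \eqref{eq:walks} for $\mu(G,\sigma)$. The event \eqref{eq:as} does not involve the colors, and we conclude as before.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:tree}}\label{app:tree}

\begin{proof}
Let $M_r$ be the number of walks of length $r$ from $0$ to $0$ on $\{0,1,2,\dots\}$ with steps $\pm1$. The distance from $o$ along a closed walk in $\mathbb T_q$ is such a walk. Each upward step can be realized in $q$ or $q+1$ ways, and each downward step in one way. Hence
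$$M_rq^{r/2}\le t_r(q)\le M_r(q+1)^{r/2},$$
and $q^{-r/2}t_r(q)\to M_r$. The functions $s_j=\sin((j+1)\theta)$, $j\ge0$, are orthonormal for $\frac2\pi d\theta$ on $[0,\pi]$, and $2\cos\theta\cdot s_j=s_{j+1}+s_{j-1}$ with $s_{-1}=0$. Substituting $x=2\cos\theta$, we get
\[\int_{\mathbb R}x^r\,d\mu_\infty=\frac2\pi\int_0^\pi(2\cos\theta)^rs_0\cdot s_0\,d\theta=M_r.\qedhere\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:moments}}\label{app:moments}

\begin{proof}
Convergence of all moments to those of a measure of bounded support implies weak convergence \cite[Theorems 30.1 and 30.2]{Billingsley}. By Skorokhod's theorem \cite[Theorem 25.6]{Billingsley}, there are then random variables $Y_n,Y$ with laws $\nu_n,\nu$ such that $Y_n\to Y$ pointwise. For an even integer $k>p$, the sequence $\mathbb E|Y_n-Y|^k\le2^k(\mathbb EY_n^k+\mathbb EY^k)$ is bounded. So $|Y_n-Y|^p$ is uniformly integrable, and $W_p(\nu_n,\nu)^p\le\mathbb E|Y_n-Y|^p\to0$.
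\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} R.~Arratia and P.~Baxendale. Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior. \emph{Probab. Theory Related Fields}, 162:411--429, 2015.

\bibitem{Billingsley} P.~Billingsley. \emph{Probability and Measure}. Wiley, third edition, 1995.

\bibitem{Bollobas} B.~Bollob\'as. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. \emph{European J. Combin.}, 1:311--316, 1980.

\bibitem{CGJ} N.~Cook, L.~Goldstein, and T.~Johnson. Size biased couplings and the spectral gap for random regular graphs. \emph{Ann. Probab.}, 46:72--125, 2018.

\bibitem{DP} I.~Dumitriu and S.~Pal. Sparse regular random graphs: spectral density and eigenvectors. \emph{Ann. Probab.}, 40:2197--2235, 2012.

\bibitem{ES} P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12:251--257, 1963.

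\bibitem{GLL} Y.~Gong, W.~Li, and S.~Liu. Spectral convergence of random regular graphs: Chebyshev polynomials, non-backtracking walks, and unitary-color extensions. arXiv:2406.05759, 2024.

\bibitem{Johnson} T.~Johnson. Exchangeable pairs, switchings, and random regular graphs. \emph{Electron. J. Combin.}, 22(1):P1.33, 2015.

\bibitem{McKay} B.~D. McKay. The expected eigenvalue distribution of a large regular graph. \emph{Linear Algebra Appl.}, 40:203--216, 1981.

\bibitem{MWW} B.~D. McKay, N.~C. Wormald, and B.~Wysocka. Short cycles in random regular graphs. \emph{Electron. J. Combin.}, 11(1):R66, 2004.

\bibitem{TVW} L.~V. Tran, V.~H. Vu, and K.~Wang. Sparse random graphs: eigenvalues and eigenvectors. \emph{Random Structures Algorithms}, 42:110--134, 2013.

\bibitem{Wormald81} N.~C. Wormald. The asymptotic distribution of short cycles in random regular graphs. \emph{J. Combin. Theory Ser. B}, 31:168--182, 1981.

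\bibitem{Wormald99} N.~C. Wormald. Models of random regular graphs. In \emph{Surveys in Combinatorics, 1999}, pages 239--298. Cambridge University Press, 1999.

\end{thebibliography}

\end{document}
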